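# A Complete Characterization of the Skip Facets for Production Planning with Changeover Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single item polytope of a discrete lot sizing model with setup and changeover costs. Magnanti and Sastry stated facet conditions for those skip inequalities that meet an additional hypothesis. We remove this hypothesis. For every skip inequality that contains a changeover variable, we give necessary and sufficient facet conditions that can be tested in linear time. The result yields exponentially many facets outside the earlier theorem and corrects one case of that theorem. We also show that, on suitable instances, other facets have prescribed setup coefficients, which can be exponentially large in the number of periods.

---

A machine that serves several products usually incurs two kinds of fixed charges: one for every period in which it is set up for a product, and another for switching to that product. Linear programming relaxations underestimate these charges badly. Cutting plane methods therefore rely on strong inequalities for a single product, and it is important to know which of them define facets.

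Magnanti and Vachani (1990) found facets for this model. Magnanti and Sastry (1995, 2002) extended them to the skip inequalities, whose changeover coefficients are general integers. Their main result (1995, Proposition 2) asserts that a skip inequality satisfying a hypothesis called Condition 6 is a facet exactly when it satisfies five other conditions. They prove necessity and sketch sufficiency. The result is silent when Condition 6 fails. They also ask for the convex hull of the single item problem. All our comparisons refer to the 1995 text; we have not seen the full text of the journal version.

Related models have received more attention. Van Hoesel, Wagelmans and Wolsey (1994) settled the uncapacitated case. For the discrete model without separate setup variables, van Hoesel and Kolen gave the hole and bucket inequalities (1993) and an exact extended formulation (1994). Van Eijl (1996) studied further facets of that model, and van Eijl and van Hoesel (1997) treated Wagner-Whitin costs. Miller and Wolsey (2003) gave tight formulations for other discrete variants. To our knowledge, none of this work determines the skip facets.

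We prove two results for the single item problem.

(i) We characterize all facets among the skip inequalities that contain a changeover variable (Proposition 2). The other skip inequalities are implied by the linear programming relaxation. A connectivity test replaces Condition 6, and when our other conditions hold, the number of components gives the exact dimension of the face. On some instances with $T$ periods we obtain $\Omega(2^T/T^2)$ facets that violate Condition 6. We also exhibit an inequality that satisfies all six earlier conditions and is not a facet.

(ii) Any $k$ nonnegative integers of $b$ bits occur, up to a common factor, as setup coefficients of a facet of an instance with $O(kb)$ periods (Proposition 3). So no family of inequalities with integer coefficients of size $2^{o(T)}$ describes the convex hull for all instances.

## 1. Problem Formulation

One unit of demand occurs in each of the periods $t_1<\dots<t_n=T$, and $d(i,j)$ is the demand in periods $i$ through $j$. Like Magnanti and Sastry, we assume throughout that $t_1\ge2$. A **schedule** is a 0-1 vector $(w,y,z)$ of production, setup and changeover variables satisfying

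$$\sum_{j\le i}w_j\ge d(1,i),\qquad w_i\le y_i,\qquad z_i\ge y_i-y_{i-1}\qquad(1\le i\le T),$$

$$\sum_{i=1}^T w_i=n,\tag{1}$$

where $y_0=0$. Its **production set** is $B=\{i:w_i=1\}$. Its **runs** are the maximal intervals on which $y=1$. Let $P$ be the convex hull of the schedules.

Up to scaling, (1) is the only equation valid on $P$, so $\dim P=3T-1$. To see this, set all $y_i=z_i=1$. We can produce in any $n$ of the first $n+1$ periods, or in the first $n-1$ periods and any later one. Hence all $w_i$ have the same coefficient in a valid equation. Each period $i$ is idle in one of these schedules, and lowering $y_i$ and then $z_i$ shows that their coefficients vanish.

All intervals consist of integers. We write $A[i,j]$ for $A\cap[i,j]$, and similarly for half-open intervals. We write $A+t$ and $A-t$ for adding and deleting an element, and $p(A)$ for $\sum_{t\in A}p_t$.

## 2. Valid Inequalities

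### 2.1 Skip Inequalities

Choose $q\le n$ and partition $[1,t_q]$ into sets $S,W,Y,Z$. The periods of $S$ are **skipped**. Put $N=W\cup Y\cup Z$ and $U=Y\cup Z$, and define

$$\mu(j)=d(1,j)-|S[1,j]|,\qquad m(j)=\max_{0\le k\le j}\mu(k),\qquad m=m(t_q),$$

$$D(j)=m-m(j-1)\qquad(1\le j\le t_q+1).$$

We adopt the normalization $D(t_q)\ge1$ of Magnanti and Sastry. It implies $m=q-|S|$. Note that $D(1)=m$ and $D(t_q+1)=0$. The function $m(\cdot)$ rises in unit steps, and only in periods of $N$. Therefore

$$0\le D(i)-D(j)\le|N[i,j)|\qquad(i\le j).\tag{2}$$

Since $t_1\ge2$, we have $\mu(k)<|N[1,k]|$ for $k\ge1$, and so

$$m-D(j)<|N[1,j)|\qquad\text{whenever }N[1,j)\ne\emptyset.\tag{3}$$

Call $A\subseteq N$ **independent** if $|A[j,T]|\le D(j)$ for all $j\le t_q$. It suffices to check this for $j\in A$. Upper bounds on a chain of sets define a matroid, known as a nested matroid. Moving an element to an earlier unused period of $N$ preserves independence. Consequently, the first $\rho$ elements of a set of rank $\rho$ are independent.

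Let $h_1<h_2<\cdots$ be the periods of $N$, and let $H_k=\{h_1,\dots,h_k\}$. By (2), $H_m$ is independent, so the matroid has rank $m$. An $m$-element set $A\subseteq N$ is a basis exactly when $|A[1,j]|\ge m(j)$ for all $j\le t_q$. Hence every production set contains a basis, namely its first $m$ periods in $N$. Conversely, for every basis $A$, the set $A\cup S\cup\{t_{q+1},\dots,t_n\}$ is a production set.

The **window** $K_i$ is the longest independent initial segment of $U[i,T]$. Thus $K_i[i,t]$ is a basis of $U[i,t]$ for every $t$. Let $c_i=|K_i\cap Z|$. If $c_i=0$ for all $i\in S$, then

$$\sum_{i\in W}w_i+\sum_{i\in Y}y_i+\sum_{i=1}^T c_iz_i\ge m\tag{SI}$$

is a **skip inequality**.

This is the class defined by Magnanti and Sastry. Our $W$ and $Y$ are their $W\cup WZ$ and $Y\cup YZ$. An initial segment of $U[i,T]$ of size $\rho$ is independent exactly when $\rho\le|U[i,j)|+D(j)$ for all $j\in[i,t_q+1]$. So a nonempty $K_i$ ends at their look ahead period, and the formula for $c_i$ is their compensation condition.

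If $Z=\emptyset$, then (SI) follows from $w_i\le y_i\le1$ and the demand constraint for $t_q$. We assume from now on that $Z\ne\emptyset$. Equivalently, (SI) contains a changeover variable.

We use five elementary properties, P1 through P5, which are proved in Appendix 1.

**P1.** If $u\in K_i$, then $u\in K_{i'}$ for all $i'\in[i,u]$. For each $u\in U\setminus K_1$ there is a period $\ell=\ell(u)\in U$ with $\ell<u$ such that $u\in K_i$ exactly when $\ell<i\le u$. Moreover, $K_\ell=U[\ell,u)$ and $K_{\ell+1}=U(\ell,u]$, and both sets have $D(\ell)=D(\ell+1)$ elements.

### 2.2 Tight Schedules

A **lot** is a pair $(i,A)$ in which $A\subseteq N[i,T]$ is independent and

$$K_i\cap Z\subseteq A,\qquad A\cap U\subseteq K_i,\qquad Y[i,\max A]\subseteq A.\tag{4}$$

We allow $A=\emptyset$ when $c_i=0$. Any initial segment of $K_i$ that contains $K_i\cap Z$ gives a lot.

To **operate** a nonempty lot, set $z_i=1$, set $y=1$ on $[i,\max A]$, and produce in $A$. This contributes exactly $|A|$ to the lefthand side of (SI). Operating an empty lot does nothing.

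A lot **fits at level** $j$ if $|A|\le j\le m$, if $m-j\le|N[1,i)|$, and if for each $s$ the $s$th period $a$ of $A$ has $D(a)\ge j-s+1$. The level is the number of units of a basis that remain to be produced when the lot begins.

**P2.** Let $(i,A)$ be a lot.

(a) Deleting a period of $W$ from $A$ leaves a lot.

(b) If $t\in N[i,T]\setminus A$, $U[i,t)\subseteq A$, and $A+t$ is independent, then $(i,A+t)$ is a lot.

(c) If $|A|<D(i)$, then (b) applies to the first period $t$ of $N[i,T]\setminus A$.

Validity of (SI) is due to Magnanti and Sastry. We need the equality case as well. Let $F$ be the set of points of $P$ at which (SI) is tight. For a run $I$ starting in period $i$, put $A_I=(K_i\cap I)\cup(B\cap W\cap I)$, and let $A^*$ be the union of these sets over all runs.

**Proposition 1.** *Inequality (SI) is valid. Every schedule in $F$ has the following properties.*

*(a) If $c_i\ge1$ and no run starts in period $i$, then $z_i=0$.*

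*(b) A run $I$ starting in period $i$ satisfies $K_i\cap Z\subseteq I$ and $Y\cap I\subseteq K_i$, and $B\cap U\cap I$ has rank $|K_i\cap I|$.*

*(c) The set $A^*$ is a basis, and each $(i,A_I)$ is a lot that fits at level $|A^*[i,T]|$.*

**Proof.** The lefthand side of (SI) is at least

$$\sum_I\big(c_i+|Y\cap I|+|B\cap W\cap I|\big)\ \ge\ \sum_I|A_I|\ \ge\ \sum_I\big(\operatorname{rank}(B\cap U\cap I)+|B\cap W\cap I|\big).$$

The last sum is at least $\operatorname{rank}(B\cap N)=m$. Equality throughout gives (a), (b) and $|A^*|=m$. Since $K_i\cap I$ spans $U\cap I$, the set $A^*$ spans $B\cap N$. So it is a basis, and (c) follows from (b). ∎

## 3. Facets

### 3.1 The Conditions

**Condition I.** $c_1=0$, and $c_{i+1}\ge1$ for every $i\in Y$, where $c_{T+1}=0$.

**Condition II.** $c_i<D(i)$ for every $i\in W$.

The remaining definitions and properties assume Condition I. A **block** is an interval $[i,k]$ such that $(i,k]$ is a maximal interval of periods with positive $c$. Blocks correspond to the yz structures of Magnanti and Sastry. We list them in order as $[i_1,k_1],\dots,[i_R,k_R]$.

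**P3.** Each block is the union of a chain of intersecting intervals $[\ell(u),u]$ with $u\in Z$. The blocks cover $U$ and lie in $N$. Also $K_1=K_{i_1}\subseteq Y[i_1,k_1)$ and $|K_1|=D(i_1)$.

Let $\kappa(i)$ be the largest maximizer of $\mu$ on $[0,i)$. It is nondecreasing in $i$.

**Condition III.** (a) No period of $[1,\kappa(i_1)]$ is skipped. (b) If $R\ge2$, then some period of $(\kappa(i_R),T]$ lies outside $N$.

The last condition concerns subsets of the levels $1,\dots,m$, which we call **linking sets**. Let $\lambda$ be the largest $k\in[0,m]$ with $H_k\subseteq Y$. The first linking set is

$$E_0=[1,m-\lambda].$$

The **slack** of a nonempty independent set $A$ is $g(A)=\min_{a\in A}\{D(a)-|A[a,T]|\}$. For each period $i$ with $c_i\ge1$, let $\zeta_i$ be the last period of $K_i\cap Z$. Define the **core** $C_i=U[i,\zeta_i]$, and put $g_i=g(C_i)$. Then $(i,C_i)$ is a lot, and by (4) every lot $(i,A)$ has $A\supseteq C_i$. Period $i$ has one linking set $E_i$.

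- If $g_i\ge1$, then $E_i=[1,g_i]\cup(\,|C_i|,D(i)\,]$.
- If $g_i=0$, let $e_i$ be the first period $j\ge i$ with $|C_i[j,T]|=D(j)$. Then $E_i=(\,D(e_i),D(i)\,]$, together with level 1 if $i\in W$ and $K_i\cap Y\ne\emptyset$.

Join two levels when some linking set contains both. Let $\nu$ be the number of components of the resulting graph on $[1,m]$.

**Condition IV.** $\nu=1$.

Since $C_{k_1}=\{k_1\}$, we have $E_{k_1}=[1,D(k_1)]$ whenever $D(k_1)\ge2$. So the levels up to $D(k_1)$ always lie in one component.

**Proposition 2.** *A skip inequality with $Z\ne\emptyset$ defines a facet of $P$ if and only if it satisfies Conditions I through IV. If it satisfies Conditions I through III, then*

$$\dim F=3T-1-\nu .$$

*The conditions can be tested, and $\nu$ computed, in $O(T)$ arithmetic operations.*

We give the proof in Section 3.3, after comparing the statement with the earlier one.

### 3.2 Examples and Consequences

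Conditions I, II and III play the roles of Conditions 1, 5 and 2–3 of Magnanti and Sastry. Condition IV is new.

Given Condition I, their Condition 6 implies Condition IV. Let $\theta_j$ be the last period with $D=j$. Condition 6 implies that $m=1$, or $\lambda=0$, or

$$|U[i,k_1]|<D(i)\quad\text{for all } i\in[\theta_m,k_1].$$

The first two cases give $\nu=1$ at once. In the remaining case, $\theta_m>h_1=i_1$ by (3). Each $i\in[\theta_m,k_1]$ then has $g_i\ge1$, so $E_i$ contains both $1$ and $D(i)$. These values $D(i)$ include every level above $D(k_1)$, and again $\nu=1$.

**Example 1.** Magnanti and Sastry motivate Condition 6 with demands in periods $2,5,7,8$, the set $S=\{1\}$, and the inequality

$$y_2+(y_3+z_3)+(y_4+z_4)+2z_5+(y_6+z_6)+2z_7+z_8\ge3 .$$

Conditions I through III hold, and the only nonempty linking set is $E_4=\{1,3\}$. So $\nu=2$, and the face has codimension two in $P$. Moving period 8 from $Z$ to $W$ creates $E_7=\{1,2\}$ and yields a facet.

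**Example 2.** Let the demands occur in periods $5,6,8$, and let $S=\{1\}$. The skip inequality

$$w_2+y_3+(y_4+z_4)+z_5+w_6+y_7+z_8\ge2$$

satisfies their Conditions 1 through 6. (In the last clause of their Condition 1 we read $k'>i^*$, as their own facet example requires.) It is not a facet, since it is the sum of the valid inequalities

$$w_2+y_3+(y_4+z_4)+z_5+w_6+w_7+w_8\ge2,\qquad y_7+z_8\ge w_7+w_8 .$$

Here $\kappa(i_2)=6$, so Condition III(b) fails. Their Condition 3 rules out a second block only when $S=\emptyset$, and must be strengthened to III(b).

The next result describes a family on which Condition 6 always fails.

**Corollary 1.** *Let the demands occur in the last $n\ge2$ periods, and let $q=n$ and $S=W=\emptyset$. Write the partition as a word in $Y$ and $Z$. Let $s$ be the greatest number of consecutive letters $Y$ after the first $Z$. Then (SI) is a facet if and only if the word begins with $Y^nZ$, ends with $Z$, and has $n/2\le s\le n-1$.*

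*All these facets violate Condition 6. If $n=\lceil\log_2T\rceil+1$ and $T\ge2n+2$, there are at least $2^T/(128T^2)$ of them.*

**Proof.** Here $K_i=[i,\min\{i+n-1,T\}]$. Condition I says that the word begins with $Y^nZ$, ends with $Z$, and has $s\le n$. Condition II is vacuous. Condition III says that there is one block, that is, $s\le n-1$.

Under these conditions $E_0=\emptyset$, and $g_i$ is the number of letters $Y$ at the end of $K_i$. Each $E_i$ equals $[1,g_i]\cup(n-g_i,n]$, and the largest $g_i$ is $s$. Hence $\nu=1$ exactly when $2s\ge n$. Condition 6 fails at $i=k_1=T$.

For the count, take the words $Y^nZY^{n-1}ZvZ$ in which $v$ does not contain $Y^n$. Since $T2^{-n}\le1/2$, at least half of all words $v$ of length $T-2n-2$ qualify. This gives at least $2^{T-2n-3}\ge2^T/(128T^2)$ facets. They are distinct because their sets $Y$ differ. ∎

The smallest member of the family is $y_1+(y_2+z_2)+z_3+(y_4+z_4)+z_5\ge2$.

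### 3.3 Proof of Proposition 2

Appendix 2 shows that Conditions I through III are necessary. We now assume them and prove the dimension formula, which then implies the characterization.

Like Magnanti and Sastry, we examine an arbitrary equation $\alpha w+\beta y+\gamma z=\delta$ that holds on $F$. Steps 1 and 2 carry out the first part of their outline. The new ingredient is a potential on the levels, introduced in Step 3.

By P2(c), $(1,H_k)$ is a lot for each $k\le m$. We call it the **head** of size $k$. It fits at level $m$ by (2). Also by P2(c), the lot $(\theta_j,K_{\theta_j})$ extends to a lot with $j$ periods. Fix one such lot and call it the **tail** of size $j$. The tail of size zero is empty.

**P4.** If $c_i\ge1$, a lot $(i,A)$ fits exactly at the levels $j$ with $|A|\le j\le|A|+g(A)$.

**P5.** Suppose a lot $(i,A)$ fits at level $j$. Operate the head of size $m-j$, this lot, and the tail of size $j-|A|$. Set $w=y=z=1$ on $S\cup\{t_{q+1},\dots,t_n\}$. The three lots occupy disjoint intervals, and the result is a schedule in $F$.

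We call this schedule the **completion** of the lot.

*Step 1: $\alpha$ is constant outside $W$.* Let $u\in Z$ and $\ell=\ell(u)$. Complete the lot $(\ell,K_\ell)$ at level $D(\ell)$, so that the tail is empty. Keep the machine on through period $u$. This adds no period of $Y$, so the schedule stays in $F$.

By P1, any $D(\ell)$ of the $D(\ell)+1$ periods in $U[\ell,u]$ are independent, and they form a basis together with the head. Producing in them keeps the schedule in $F$. Thus $\alpha$ is constant on $U[\ell,u]$. Two intersecting intervals of this kind share a period of $U$. By P3, $\alpha$ is constant on the part of $U$ in each block.

Now choose $u$ with $\ell=i_r$, and produce in all of $U[\ell,u]$, one unit more than needed. For $\ell\le j\le t_q$, at least $m(j)+1$ units are produced in $N[1,j]$. For $\kappa(\ell)<j<\ell$, at least $m(j)\ge\mu(j)+1$ units are produced there. So inventory is positive at the end of every period after $\kappa(\ell)$.

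Let $s>\kappa(\ell)$ lie outside $N$. If $s$ is not yet a production period, then $s>t_q$; move the next production to $s$ and set $y_s=z_s=1$. Cancelling production in either $u$ or $s$ now gives a schedule in $F$. Hence $\alpha_s=\alpha_u$.

By III(a), this ties every period outside $N$ to the first block. By III(b), the other blocks share the same value. Subtracting a multiple of (1), we may assume that $\alpha=0$ outside $W$.

*Step 2: $\gamma_t=0$ if $c_t=0$, and $\beta_t=0$ if $t\notin Y$.* Every period $t$ has $y_t=0$ in some schedule of $F$:

- If $t\notin N$, Step 1 gives a schedule with $w_t=0$. Set $y_t=0$ and, if $t<T$, set $z_{t+1}=1$. The schedule stays in $F$ because $c_{t+1}=c_t=0$.
- If $t\in N$, complete the head of size $m-D(t+1)$. The head ends before $t$ by (3), and the tail starts after $t$.

If $c_t=0$, we may switch $z_t$ in such a schedule, so $\gamma_t=0$. If also $t\notin Y$, we may set $z_t=1$ and switch $y_t$, so $\beta_t=0$.

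Now let $t\notin Y$ and $c_t\ge1$. Let $u$ be the first period of $U[t,T]$.

- If $u\notin K_1$, complete $(\ell(u),K_{\ell(u)})$ at level $D(\ell(u))$. The tail is empty.
- If $u\in K_1$, then $u\in Y$ and so $u>t$. Complete $(i_1,U[i_1,u))$ at level $D(i_1)$. The tail has size $|K_1[u,T]|\le D(u)$, so it starts no earlier than $u$.

In both cases a run ends at the last period of $U$ before $t$, and the machine then stays off through $t$. Extending this run to $t-1$, and then to $t$, keeps the schedule in $F$. So $\beta_t=0$.

*Step 3: reduction to levels.* The equation now has the form

$$\sum_{t\in W}p_tw_t+\sum_{t\in Y}p_ty_t+\sum_{i:\,c_i\ge1}\gamma_iz_i=\delta .$$

Put $p_t=0$ for $t\in Z$, and recall that $\gamma_i=0$ when $c_i=0$. Operating a lot $(i,A)$ adds $\gamma_i+p(A)$ to the lefthand side.

Define $f_j=p_{h_{m-j+1}}$ and $\Phi(j)=f_1+\dots+f_j$. The head of size $m-j$ adds $\Phi(m)-\Phi(j)$. Completing the heads shows that $\delta=\Phi(m)$ and that the tail of size $j$ adds $\Phi(j)$. By P5,

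$$\gamma_i+p(A)=\Phi(j)-\Phi(j-|A|)\quad\text{whenever a lot }(i,A)\text{ fits at level }j.\tag{5}$$

Conversely, let $(p,\gamma,f)$ solve (5), with the same conventions on $p$ and $\gamma$. For a schedule in $F$, sum (5) over the lots in Proposition 1(c). The righthand sides telescope to $\Phi(m)$. By Proposition 1(a) and (b), the lefthand sides add up to that of our equation. So the equation holds on $F$ with $\delta=\Phi(m)$. Applying (5) to the heads shows that $p$ determines $f$.

The equations valid on $F$, modulo (1), thus correspond linearly and bijectively to the solutions of (5). The following lemma shows that these form a space of dimension $\nu$.

**Lemma 1.** *The map $(p,\gamma,f)\mapsto f$ is a bijection from the solutions of (5) onto the vectors that are constant on every linking set.*

**Proof.** We start with a fact about cores. Suppose $g_i=0$ and $e=e_i>i$. The constraint for $C_i$ is tight at $e$ and not at $e-1$. By (2), this forces $D(e-1)=D(e)+1$ and $e-1\in N\setminus U$. Tightness at $e$ also prevents us from adding any period from $e$ on. Therefore

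$$e-1\in W,\quad D(e-1)=D(e)+1,\quad\text{and}\quad K_t=C_t=U[t,\zeta_i],\ \ g_t=0,\ \ e_t=e\ \ \text{ for } t\in[i,e).\tag{6}$$

*Part 1: in a solution, $f$ is constant on the linking sets and determines $p$ and $\gamma$.*

Suppose $c_i\ge1$ and both $(i,A)$ and $(i,A-t)$ are lots, where $t\in A$. Then $g(A-t)\ge g(A)$. By P4, we can compare (5) for $A$ at level $j$ with (5) for $A-t$ at level $j-1$. We obtain

$$p_t=f_j\qquad\text{for }|A|\le j\le|A|+g(A).\tag{7}$$

(a) *The set $E_0$.* The heads give $p_{h_k}=f_{m-k+1}$. If $\lambda<m$, then $\omega=h_{\lambda+1}$ lies in $W$, since a head contains no period of $Z$. For $\lambda<k\le m$, the lot $(1,H_k-\omega)$ fits at level $m$ by (3). Comparing consecutive values of $k$ gives $p_{h_k}=f_{m-k+2}$ for $k\ge\lambda+2$. So $f$ is constant on $E_0$.

(b) *The interval $(\,|C_i|,D(i)\,]$, where $c_i\ge1$.* Starting from $A^0=C_i$, apply P2(c) repeatedly to get lots $(i,A^s)$ with $A^s=A^{s-1}+v_s$, up to size $D(i)$. By (4), $v_s\notin Z$. By (7), $p_{v_s}=f_{|A^s|}$. If $|A^s|<D(i)$, we claim that $p_{v_s}=f_{|A^s|+1}$ as well.

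- If $v_s\in W$, apply (7) to $A^{s+1}$ and $t=v_s$.
- If $v_s\in Y$, then $v_s>\max A^{s-1}$ by (4), so $A^s=N[i,v_s]$. By (2), $g(A^s)\ge D(i)-|A^s|\ge1$, and (7) applies with $j=|A^s|+1$.

So $f$ is constant on the interval.

(c) *The case $g_i\ge1$.* For $1\le k\le g_i$, compare (5) for $C_i$ at levels $|C_i|+k$ and $|C_i|+k-1$. This gives $f_k=f_{|C_i|+k}$. Since $|C_i|+g_i\le D(i)$, part (b) shows that $f$ is constant on $E_i$.

(d) *The case $g_i=0$.* Let $e=e_i>i$ and $t\in[i,e)$. By (6) and the choice of $e$, the set $C_t+(e-1)$ is independent. It gives a lot starting in period $t$ by P2(b). Then (7) and (b) yield $p_{e-1}=f_{D(t)}$. As $t$ varies, $D(t)$ covers $(D(e),D(i)]$. So $f$ is constant on this interval.

(e) *The values $p_u$ for $u\in Y\setminus H_\lambda$.* Put $i=i_1$ if $u\in K_1$, and $i=\ell(u)+1$ otherwise. By P1 and P3, $|K_i|=D(i)$, and both $(i,U[i,u])$ and $(i,U[i,u))$ are lots that fit at level $D(i)$. Hence $p_u=f_j$ with $j=D(i)-|U[i,u)|$. If $u\in K_1$, then $1\le j\le m-\lambda$. Otherwise $j=1$. By (a), $p_u=f_1$ in both cases.

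(f) *The values $p_t$ for $t\in W$.* If $c_t=0$, the lot $(t,\{t\})$ at level $D(t)$ gives $p_t=f_{D(t)}$. If $c_t\ge1$ and $|C_t|<D(t)$, then (b) with $v_1=t$ gives the same formula.

Suppose next that $c_t\ge1$ and $K_t$ contains a period $u\in Y$. Then $u\notin H_\lambda$, and the period $i$ used for $u$ in (e) satisfies $i\le t$. Moving $u$ to $t$ in $U[i,u]$ gives a lot, by P2(b), that fits at the same level. So $p_t=p_u=f_1$.

By Condition II, these cases cover all of $W$. If $g_t=0$, $e_t>t$ and $K_t\cap Y\ne\emptyset$, then both formulas apply, and $f_{D(t)}=f_1$. This accounts for the extra level 1 in $E_t$. (If $e_t=t$, then $E_t$ has at most one element.)

Thus $f$ is constant on every linking set and determines $p$. Equation (5) for the cores then determines $\gamma$.

*Part 2: every $f$ that is constant on the linking sets extends to a solution.*

Inequality (SI) itself gives a solution with $f\equiv1$. Subtracting a multiple of it, we may assume that $f_1=0$. Then $f_j=0$ for $j\le m-\lambda$ and for $j\le D(k_1)$. If $\lambda=0$, then $f=0$ and we are done. So assume $\lambda\ge1$, which means $i_1=h_1$. Define

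$$p_{h_k}=f_{m-k+1}\quad(k\le\lambda),\qquad p_t=f_{D(t)}\quad(t\in W,\ K_t\subseteq Z),$$

and let $p$ vanish elsewhere. For $c_i\ge1$, define $\gamma_i=\Phi(|C_i|)-p(C_i)$.

Call $t\in W$ **special** if $p_t\ne0$. A special period has $D(t)>D(k_1)$, so $i_1<t<k_1$ and $c_t\ge1$. It has $K_t=C_t\subseteq Z$. It also has $g_t=0$, since otherwise $E_t$ would contain both $1$ and $D(t)$.

We claim that a lot $(i,A)$ containing a special period $t$ has $c_i\ge1$ and $g_i=0$. Since $K_i[t,T]\subseteq K_t\subseteq Z$, (4) gives $K_i+t\subseteq A$. Suppose some period of $U[i,\zeta_t]$ lies outside $K_i$, and let $u$ be the first. Either $u<t$ or $u\in K_t$, so $i\le\ell(u)<t$. Then $K_i+t$ has more than $D(\ell(u))$ periods from $\ell(u)$ on, which contradicts independence. Hence $K_i=C_i=U[i,\zeta_t]$ and $g_i\le g_t=0$, as claimed.

We now verify (5) for a nonempty lot $(i,A)$ at level $j$. Note that $j\le D(i)$.

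*Case 1: $c_i=0$.* The lot has no special period. If $i>k_1$, both sides of (5) vanish. Otherwise $i\le i_1$, which forces $j=m$. By (4), $A\cap H_\lambda=H_{\min\{|A|,\lambda\}}$. Since $f$ vanishes on $E_0$, we get $p(A)=\Phi(m)-\Phi(m-|A|)$.

*Case 2: $c_i\ge1$ and $g_i\ge1$.* The set $A\setminus C_i$ has no special period. It also avoids $H_\lambda$, whose periods precede all of $Z$. So the lefthand side is $\Phi(|C_i|)$. Since $f$ vanishes on $E_i$ and $j-|A|\le g(A)\le g_i$, we have $\Phi(j)=\Phi(|C_i|)$ and $\Phi(j-|A|)=0$.

*Case 3: $c_i\ge1$ and $g_i=0$.* Here $j=|A|$ and $A\setminus C_i\subseteq W[i,e_i)$. If $A=C_i$, there is nothing to prove. Otherwise let $\phi$ be the value of $f$ on $E_i$, and let $t\in A\setminus C_i$. By (6), $D(t)\in E_i\cap E_t$. If $K_t\subseteq Z$, then $p_t=\phi$ by definition. If not, then $1\in E_t$, so $p_t=0=\phi$. The lefthand side is therefore $\Phi(|C_i|)+(|A|-|C_i|)\phi$. This equals $\Phi(|A|)$, because $(\,|C_i|,|A|\,]\subseteq E_i$.

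This proves Lemma 1. ∎

It follows that $\dim F=3T-1-\nu$.

*Step 4: running time.* The window sizes satisfy $|K_i|=\min\{D(i),|K_{i+1}|+|U[i,i]|\}$. Prefix counts and prefix maxima then give all $c_i$, $\zeta_i$ and $\kappa(i)$. The values $g_i$ and $e_i$ come from the minimum and the first minimizer of $D(j)+|U[1,j)|$ on $[i,\zeta_i]$. Both ends of this interval are nondecreasing in $i$, so one sliding window pass finds them all.

Each linking set is a union of at most two intervals. Join consecutive levels that lie in one of these intervals, using a single sweep, and add one edge for each set that has two intervals. The resulting graph has $O(T)$ edges and $\nu$ components. This completes the proof of Proposition 2. ∎

## 4. Facets with Prescribed Coefficients

In a skip inequality every setup coefficient is 0 or 1. We now show that no such restriction holds for general facets. Since (1) involves only $w$, a facet determines its setup coefficients up to a positive factor.

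Results in this spirit are known for other polytopes. Billera and Sarangarajan (1996) and De Loera and Onn (2006) proved universality theorems for traveling salesman and three-way transportation polytopes. The work of Alon and Vu (1997) gives 0-1 polytopes with very large facet coefficients; see Ziegler (2000, Section 5). Nägele, Nöbel and Zenklusen (2026) found complicated coefficients in a parity constrained matching polytope. The notation in this section is independent of Sections 2 and 3.

**Proposition 3.** *Let $b,k\ge1$, and let $a_1,\dots,a_k$ be integers in $[0,2^b)$. There is an instance with $T=60kb+40k+54$, with its demands in the last $n$ periods, whose polytope has a facet $\alpha w+\beta y+\gamma z\ge\delta$ in which $2^b,a_1,\dots,a_k$ all occur as entries of $\beta$.*

We encode binary arithmetic in short lists, called **patterns**. For $0\le x\le1$, let

$$\mathsf O=(0,1),\quad\mathsf A(x)=(0,x,1),\quad\mathsf B(x)=(0,x,x,1),\quad\mathsf C_0(x)=(0,x,0,1),\quad\mathsf C_1(x)=(0,1,x,1).$$

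For each $a_i$, begin with $\mathsf O,\mathsf A(0)$, and read the $b$ bits of $a_i$ from the least significant one. If the current pattern is $\mathsf A(x)$ and the next bit is $\epsilon$, append

$$\mathsf C_\epsilon(x),\ \mathsf B(x'),\ \mathsf A(x'),\qquad\text{where }x'=(x+\epsilon)/2 .$$

This sequence ends with $\mathsf A(a_i/2^b)$. Concatenate the $k$ sequences and append $\mathsf O,\mathsf O$. We obtain patterns $\pi^1,\dots,\pi^L$ with $L=k(3b+2)+2$.

For a list $\pi$, let $\pi[\xi]$ be the sum of its first $\xi$ entries. Define

$$M_e(\sigma)=\min\{\pi^e[\xi]+\pi^{e+1}[\eta]:\ \xi+\eta=\sigma\},$$

where $\xi$ and $\eta$ range from zero to the lengths of the two patterns. A pair attaining this minimum is **cheapest** for $e$. The function $M_e$ is nondecreasing and at most 6.

**Lemma 2.** *Let $\rho^1,\dots,\rho^L$ be real lists of the same lengths as the patterns. Suppose that, for each $e<L$, the value $\rho^e[\xi]+\rho^{e+1}[\eta]$ is the same for all cheapest pairs with a given sum. Then there are numbers $\tau,\tau'$ such that $\rho^e_s=\tau+\tau'\pi^e_s$ for all $e$ and $s$.*

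**Proof.** Lists of the stated form satisfy the hypothesis. Subtracting suitable ones, we may assume $\rho^1=0$, and we must show that every list vanishes.

The pairs $(1,0)$ and $(0,1)$ are always cheapest, so all first entries vanish. The two pairs that omit just one last entry are also cheapest, so all last entries vanish. For the middle entries we use the following ties.

| $\pi^e,\ \pi^{e+1}$ | Cheapest pairs | Cost | Costs of the other pairs with that sum |
|---|---|---|---|
| $\mathsf O,\ \mathsf A(0)$ | $(1,1),(0,2)$ | $0$ | $1$ |
| $\mathsf A(x),\ \mathsf C_0(x)$ | $(2,1),(1,2),(0,3)$ | $x$ | $1+x$ |
| $\mathsf A(x),\ \mathsf C_1(x)$ | $(3,1),(2,2),(1,3)$ | $1+x$ | $2+x$ |
| $\mathsf C_\epsilon(x),\ \mathsf B(x')$ | $(3,1),(1,3)$ | $2x'$ | $\max\{x,\epsilon\}+x',\ \ 1+2x'$ |
| $\mathsf B(x'),\ \mathsf A(x')$ | $(2,1),(1,2)$ | $x'$ | $2x',\ \ 1+x'$ |
| $\mathsf B(x'),\ \mathsf A(x')$ | $(3,1),(2,2)$ | $2x'$ | $1+x',\ \ 1+2x'$ |

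In each of the first three rows, $\rho^e=0$ implies $\rho^{e+1}=0$. In the fourth row, $\rho^e=0$ implies that the two middle entries of the list for $\mathsf B$ sum to zero. By the last two rows, each of them equals the middle entry of the next list. So all three vanish, and the lemma follows by induction. ∎

**Proof of Proposition 3.** Let $n=10L+4$. Divide the horizon into three consecutive zones with $5L+5$, $5L+5$ and $n$ periods. Then $T=20L+14$, as stated. Place the demands in the third zone, so that every set of $n$ periods is a production set.

Assign pattern $\pi^c$ to zone 1 if $c$ is odd and to zone 2 if $c$ is even. Entry $s$ of this pattern corresponds to position $5c+s$ of the zone.

Consider the schedules that have one run in each zone, starting in its first period, and no other changeovers. We allow the following run lengths and give them costs.

- In the zone of $\pi^c$, we allow length $5c+\xi$, where $\xi$ ranges from zero to the length of $\pi^c$. Its cost is $6c^2+\pi^c[\xi]$.
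- In zone 3, we allow length $n-5(2e+1)-\sigma$, where $1\le e<L$ and $M_e(\sigma)$ is defined. Its cost is $-6e^2-6(e+1)^2-M_e(\sigma)$.

Since $\xi\le4$ and $\sigma\le8$, each length determines its parameters. Every allowed length is positive and shorter than its zone.

These schedules are the vertices of a face $Q$ of $P$, because we obtain them by making valid inequalities tight. We set $y=z=1$ at the start of each zone, $z=0$ elsewhere, and $y=0$ at the end of each zone. We also set $z_{t+1}=y_{t+1}-y_t$ inside a zone whenever a run may not end in period $t$. On $Q$, the difference $y_t-y_{t+1}$ inside a zone indicates that the run ends at $t$. So the total cost $\Psi$ is a linear function on $Q$.

We claim that $\Psi\ge0$ on $Q$. Let the three runs have parameters $(c,\xi)$, $(c',\eta)$ and $(e,\sigma)$, with $c<c'$. Their lengths sum to at least $n$, so

$$5(c+c')+\xi+\eta\ge5(2e+1)+\sigma .$$

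Since $c+c'$ is odd and $\xi+\eta\le8$, we get $c+c'\ge2e+1$. If $(c,c')\ne(e,e+1)$, then $c^2+c'^2\ge e^2+(e+1)^2+1$, and so $\Psi\ge6-M_e(\sigma)\ge0$. If $(c,c')=(e,e+1)$, then $\xi+\eta\ge\sigma$, and so $\Psi\ge M_e(\xi+\eta)-M_e(\sigma)\ge0$.

Hence the points of $Q$ with $\Psi=0$ form a face $G$ of $P$. Let $v(e,\xi,\eta)$ be the schedule with parameters $(e,\xi)$, $(e+1,\eta)$ and $(e,\xi+\eta)$. The machine is on in exactly $n$ periods and produces in all of them. This schedule lies in $G$ exactly when $(\xi,\eta)$ is cheapest for $e$.

In particular, $v(1,2,0)\notin G$. A face is the intersection of the facets containing it. So some facet $\alpha w+\beta y+\gamma z\ge\delta$ contains $G$ but not $v(1,2,0)$.

Let $\rho^c_s=\alpha_t+\beta_t$, where $t$ is the period corresponding to entry $s$ of $\pi^c$. Comparing the schedules $v(e,\xi,\eta)$ in $G$ shows that Lemma 2 applies. Thus $\rho^c_s=\tau+\tau'\pi^c_s$. The facet inequality is tight at $v(1,1,1)$, so its slack at $v(1,2,0)$ is $\rho^1_2-\rho^2_1=\tau'$. Therefore $\tau'>0$.

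It remains to separate $\beta$ from $\alpha$. In $v(L-1,0,0)$, extend the run in the zone of $\pi^{L-1}$ by one idle period $t^*$. The schedule stays in $G$ because $\pi^{L-1}_1=0$. So $\beta_{t^*}=0$, and hence $\alpha_{t^*}=\tau$. The machine is now on in $n+1$ periods, and any one of them may be the idle one. So $\alpha=\tau$ in all these periods, which include those of every pattern $\pi^c$ with $c\le L-2$.

For these patterns we conclude that $\beta_t=\tau'\pi^c_s$. They include each $\mathsf A(a_i/2^b)$. Scaling so that $\tau'=2^b$ completes the proof. ∎

**Corollary 2.** *For $T=60b+94$ with $b\ge1$, some instance has a facet whose every integer representation contains a setup coefficient of at least $2^{(T-94)/60}$.*

**Proof.** Take $k=1$ and $a_1=1$. ∎

Every linear description of $P$ in the variables $(w,y,z)$ must contain this facet. By Cramer's rule and Hadamard's inequality, coefficients of size $2^{O(T\log T)}$ always suffice. So the exponent in Corollary 2 is best possible up to a factor of order $\log T$.

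## 5. Further Research

We have not given an explicit description of $P$, and Proposition 3 limits what such a description could look like. Three narrower questions remain. The first is to list the facets that contain a skip face with $\nu\ge2$; in Example 1, Magnanti and Sastry decompose the inequality using a hole and bucket inequality. The second is to close the gap between $2^{\Omega(T)}$ and $2^{O(T\log T)}$ for the largest coefficient. The third is to decide which skip facets remain facets when several products share the machine.

## Appendix 1

This appendix contains the proofs of P1 through P5.

**Proof of P1.** For $u\in U$ and $i\le u$, we have $u\in K_i$ exactly when $U[i,u]$ is independent. This holds at $i=u$ and is preserved as $i$ increases.

If $u\notin K_1$, let $\ell$ be the last $i$ for which $U[i,u]$ is dependent. Then $\ell\in U$ and $\ell<u$, and the constraint at $\ell$ is violated. Hence

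$$D(\ell)\le|U(\ell,u]|\le D(\ell+1)\le D(\ell).$$

Moving $u$ to $\ell$ shows that $U[\ell,u)$ is also independent. Both sets have the largest possible size, so they are the windows. ∎

**Proof of P2.** Part (a) is immediate. In (b), if $t\in U$, then $U[i,t]\subseteq A+t$ is independent, so $t\in K_i$. The other requirements of (4) follow from $U[i,t)\subseteq A$.

In (c), the period $t$ exists because $|N[i,T]|\ge D(i)$ by (2). For $j\in[i,t]$, (2) gives

$$|(A+t)[j,T]|=|A|+1-|N[i,j)|\le D(i)-|N[i,j)|\le D(j).$$

The constraints with $j>t$ are unaffected, so $A+t$ is independent. ∎

**Proof of P3.** Since $c_1=0$, P1 applies to every $u\in Z$. So $c_i$ counts the periods $u\in Z$ with $\ell(u)<i\le u$. This gives the description of the blocks and shows that they cover $Z$. By Condition I they also cover $Y$. The first period of a block lies in $U$, and the others have positive $c$. So the blocks lie in $N$.

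Finally, $i_1=\min U$, so $K_1=K_{i_1}$. Since $i_1=\ell(u)$ for some $u\in Z$ in the first block, P1 and $c_1=0$ give the remaining claims. ∎

**Proof of P4.** The requirements $D(a)\ge j-s+1$ together say that $j\le|A|+g(A)$. They imply $j\le m$. It remains to show that $m-j\le|N[1,i)|$ holds automatically.

Take $u\in K_i\cap Z$ and $\ell=\ell(u)<i$. Since $A\supseteq U[i,u]$, (2) and P1 give

$$|N[1,i)|+|A|\ge|N[1,\ell)|+|U[\ell,u]|\ge(m-D(\ell))+(D(\ell)+1)>m .$$

As $j\ge|A|$, the claim follows. ∎

**Proof of P5.** The head ends before $i$ because $m-j\le|N[1,i)|$. The last production period $a$ of the head and the lot, if there is one, has $D(a)>j-|A|$. So it precedes the start of the tail.

The three lots contain $m$ periods in all. Their union satisfies the independence constraint at each of its elements: in the head by (2), in $A$ because the lot fits, and in the tail because the tail is independent. So the union is a basis, and the vector is a schedule. Each lot contributes its size to (SI), and periods outside $N$ contribute nothing. ∎

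## Appendix 2

We prove that Conditions I through III are necessary. If $F$ is a facet, every equation valid on $F$ is a linear combination of (1) and the equality form of (SI). Its $(y,z)$ coefficients are then proportional to those of (SI), and if they vanish, the equation is a multiple of (1). In each case below we find an equation valid on $F$ that does not have this form. Recall that (SI) has nonnegative coefficients and contains a changeover variable.

**Condition I.** If $c_1\ge1$, then $z_1=y_1$ on $F$ by Proposition 1(a).

Suppose $t\in Y$ and $c_{t+1}=0$. We claim that $w_t=y_t$ on $F$. Otherwise some schedule in $F$ has an idle period $t$ in a run $I$, starting in period $i$. By Proposition 1(b), $t\in K_i$ and $(U\cap I)-t$ has rank $|K_i\cap I|$. So $U\cap I$ has a first period $u$ outside $K_i$, and $u\in Z$.

The set $U[i,u]-t$ consists of the first $|K_i\cap I|$ elements of $(U\cap I)-t$, so it is independent. Hence $u\in K_{t+1}$, contradicting $c_{t+1}=0$. ∎

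**Condition II.** Suppose $t\in W$ and $c_t\ge D(t)$. Then $K_t\subseteq Z$ and $|K_t|=D(t)$, so $K_t$ spans $t$. We claim that $w_t=0$ on $F$.

Otherwise Proposition 1(c) gives a lot $(i,A)$ containing $t$. Since $K_i[t,T]\subseteq K_t\subseteq Z$, (4) gives $K_i+t\subseteq A$. But $K_i$ spans $K_t$, and hence spans $t$. This contradicts the independence of $A$. ∎

In the remaining two cases we may assume Condition I.

**Condition III(a).** Let $s\in S$ with $s\le\kappa(i_1)$. We claim that $w_s=1$ on $F$. Consider a schedule in $F$.

If every run $I$, with start $i$, has $U\cap I\subseteq K_i$, then $B\cap N\subseteq A^*$. At most $m=q-|S|$ units are produced in $N$, so $S\subseteq B$.

Otherwise take the first run that has a period of $U$ outside its window, and let $u$ be the first such period. Put $\ell=\ell(u)$. The basis $A^*$ contains the $D(\ell)$ periods of $U[\ell,u)$. By the choice of $u$, it also contains $(B\cap N)[1,\ell)$. Hence

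$$|(B\cap N)[1,\ell)|\le m-D(\ell)=\mu(\kappa(\ell)).$$

The demand constraint for period $\kappa(\ell)$ now forces production in every skipped period up to $\kappa(\ell)$. Since $\ell\ge i_1$, these include $s$. ∎

**Condition III(b).** Suppose $R\ge2$ and $(\kappa(i_R),T]\subseteq N$. Then $q=n$, and $\mu$ is nondecreasing from $\kappa(i_R)$ on. So $D(j)=d(j,T)$ for $j\ge i_R$, and $B[i_R,T]$ is independent for every schedule. We claim that

$$\sum_{t\in Y[i_R,T]}y_t+\sum_{t>i_R}c_tz_t\ \ge\sum_{t\in U[i_R,T]}w_t\tag{8}$$

is valid. Let $I$ be a nonempty intersection of a run with $[i_R,T]$, and let $i=\min I$. Then

$$|B\cap U\cap I|\le|K_i\cap I|\le c_i+|Y\cap I|.$$

Either $z_i=1$, or $i=i_R$ and $c_i=0$. Summing over the runs gives (8).

Now move the periods of $U[i_R,T]$ into $W$. The coefficients $c_i$ with $i\le i_R$ do not change, since their windows contain no period of $Z$ from the last block. The later coefficients become zero. We obtain another skip inequality, and (SI) is the sum of that inequality and (8).

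So (8) is tight on $F$. It contains changeover variables from the last block and none from the first. Its $(y,z)$ coefficients are therefore not proportional to those of (SI). ∎
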